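\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}
\title{Negatively associated rounding can violate one of two\\ knapsack constraints by $\Omega(\sqrt n)$ in every outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ non-negative, negatively associated (NA) random variables satisfy $m$ knapsack constraints in expectation. Harris, Pensyl, Srinivasan and Trinh showed that, with probability at least $1-\delta$, every constraint can be met by discarding $O(\sqrt{n\log(2m/\delta)})$ variables for that constraint. For independent variables, there is always some outcome which needs no discards at all.

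We show that negative association gives no such guarantee. For every $m\ge2$ and large $n$, we construct $n$ NA fair bits and $m$ knapsack constraints, tight in expectation, such that \emph{every} outcome needs $\Omega(\min\{n,\sqrt{n\log m}\})$ discards. A single constraint behaves differently: for $1\le q\le\sqrt n$, the worst-case probability that $q$ discards suffice is $\Theta(q/\sqrt n)$. These results determine the optimal form of the inequality for NA variables, up to constant factors, for all $n$, $m$ and $\delta$.
\end{abstract}

\section{Introduction}
Randomized rounding turns a fractional solution into a random integral vector $X$ with the same expectation. Its analysis often uses only one further fact, that the entries of $X$ are \emph{negatively associated} (NA) \cite{JP}. This means that $\Cov(f(X),g(X))\le0$ whenever $f$ and $g$ are bounded non-decreasing functions of disjoint sets of coordinates. We study how well these two facts control a system of knapsack constraints.

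For a concrete case, take the fair-representation problem of Harris, Pensyl, Srinivasan and Trinh \cite{HPST}. There are $n$ candidate cluster-centers and $m$ groups $A_1,\dots,A_m\subseteq[n]$. Suppose each candidate is opened with probability $1/2$, and group $A_k$ has a quota of $|A_k|/2$ open centers. Under independent rounding, a typical outcome may exceed a quota by about a standard deviation. On the other hand, the outcomes which respect all the quotas have probability at least $2^{-m}$, by the FKG inequality. One might expect NA rounding to do about as well. We show that, already for two disjoint groups, it may \emph{never} come close to respecting both quotas.

\subsection{Additive pseudo-solutions}
We measure violations as in \cite{HPST}, taking each budget to be the expected load.

\begin{definition}
Let $X=(X_1,\dots,X_n)$ be a non-negative random vector with finite mean, and let $M$ be a non-negative matrix with rows $M_1,\dots,M_m$. An outcome $x$ is a \emph{$q$-additive pseudo-solution} if, for each $k$, we can set at most $q$ entries of $x$ to zero so that the resulting vector $x'$ has $M_kx'\le M_k\E[X]$.

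For $\delta\in(0,1)$, let $q^*(n,m,\delta)$ be the least integer $q$ such that, for every such $M$ and every such $X$ which is NA, the outcome is a $q$-additive pseudo-solution with probability at least $1-\delta$.
\end{definition}

One of the two main tools of \cite{HPST} is a tail bound which makes no assumption on variances (Theorem~2.1 and Corollary~2.2 there). With a union bound over the rows, it states that
\begin{equation}\label{eq:hpst}
q^*(n,m,\delta)=O\bigl(\sqrt{n\log(m/\delta)}\bigr)\qquad\text{whenever } m/\delta\ge2.
\end{equation}
It is observed in \cite{HPST} that independent Bernoulli variables show this is tight for one constraint and small $\delta$. The $\sqrt n$ in that example is only the price of asking for a high success probability. If the $X_i$ are independent, then with positive probability $X_i\le\E[X_i]$ for all $i$, and nothing has to be discarded.

Since a rounding step can be repeated, a small success probability is often enough. For an existence proof, any positive probability is enough. So we ask: \emph{how far can Eq.~\eqref{eq:hpst} be improved if we settle for a small probability of success?}

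\subsection{Our results}
With two or more constraints, it cannot be improved by more than a constant factor, apart from the trivial bound $q^*\le n$.

\begin{theorem}\label{thm:multi}
There is a constant $c>0$ with the following property. For all sufficiently large $n$ and all $m\ge2$, there are an NA vector $X\in\{0,1\}^n$ with $\E[X_i]=1/2$ for all $i$, and sets $A_1,\dots,A_m\subseteq[n]$, such that
\[
\max_{k}\Bigl(\sum_{i\in A_k}X_i-\frac{|A_k|}{2}\Bigr)\ \ge\ c\min\bigl\{n,\sqrt{n\log m}\bigr\}\qquad\text{with probability one.}
\]
For $m=2$, the two sets are disjoint.
\end{theorem}

With one constraint no such example exists, since some outcome is at most the mean. Here we find the trade-off between the number of discards and the success probability.

\begin{theorem}\label{thm:single}
For an integer $q\ge1$, let $T_q$ be the sum of $X_1,\dots,X_n$ with the $q$ largest terms removed, and let $\mu=\sum_i\E[X_i]$.
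\begin{enumerate}
\item[(a)] If $X$ is non-negative and NA with finite mean, then $\Pr(T_q\le\mu)\ge\min\bigl\{\frac14,\frac{q}{96\sqrt n}\bigr\}$.
\item[(b)] If $n$ is sufficiently large and $q+1\le\sqrt n/1000$, then some NA vector $X\in\{0,1\}^n$ has $\Pr(T_q\le\mu)\le 20(q+1)/\sqrt n$.
\end{enumerate}
\end{theorem}

Together with Eq.~\eqref{eq:hpst}, these theorems settle the whole range of parameters.

\begin{corollary}\label{cor:all}
For all $n,m\ge1$ and $\delta\in(0,1)$, with absolute implied constants,
\[
q^*(n,m,\delta)=
\begin{cases}
\Theta\bigl(1+(1-\delta)\sqrt n\bigr)&\text{if $m=1$ and $\delta\ge1/2$,}\\[2pt]
\Theta\bigl(\min\{n,\sqrt{n\log(m/\delta)}\}\bigr)&\text{otherwise.}
\end{cases}
\]
\end{corollary}

These results concern the worst NA distribution. As a complement, Section~\ref{sec:every} gives an elementary instance with $O(\log n)$ constraints on which \emph{every} unbiased NA rounding has violation $\Omega(\sqrt n)$ with constant probability.

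We note two limits on the scope. First, our lower bounds apply to the tail inequality of \cite{HPST} in the generality in which it is stated. They are not hardness results for the clustering problems of that paper. Second, the vector in Theorem~\ref{thm:multi} does not have a fixed number of ones. We do not know whether the theorem holds with this extra requirement.

\subsection{Comparison with earlier work}
To our knowledge, no earlier lower bound for NA variables holds in every outcome and grows with $n$ for fixed $m$. Discrepancy theory cannot provide one, since any fractional vector can be rounded with additive error $O(m)$ \cite{BF}. The obstacle in Theorem~\ref{thm:multi} is that the \emph{support} of the distribution avoids all such roundings.

The familiar NA distributions on subsets do not behave this way. Suppose that the support of $X$ is the set of bases of a matroid, as it is for every homogeneous strongly Rayleigh measure \cite{COSW,BBL}. Let $y$ be a vertex of the intersection of the base polytope with the $m$ constraints. Then $y$ lies on a face of the base polytope of dimension at most $m$, so it has at most $2m$ fractional entries \cite{GZ}. Any vertex of the minimal face containing $y$ agrees with $y$ on its integral entries. It is therefore a $2m$-additive pseudo-solution of positive probability.

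The inequality of \cite{HPST} was presented as an analogue of Feige's inequality \cite{Feige}. The sharp forms conjectured by Feige and by Samuels were proved in 2026 \cite{Fu,NW,Ling}, for independent variables. Feige's inequality fails for NA variables for a simple reason: a vector with at most one non-zero entry is NA, and can make Markov's inequality tight. A single discard destroys that example, so it says nothing about our question. In the positive direction, a sum of NA variables is dominated in convex order by its independent counterpart \cite{Shao}. Theorem~\ref{thm:multi} shows that the probability of meeting two budgets admits no similar comparison.

It is also known that the number of ones in an NA vector need not have a log-concave or even unimodal distribution \cite{Markstrom,BBL,KN}. Our construction needs an extreme case of this, with a large atom at distance $\Omega(\sqrt n)$ above the mean. It also needs to couple two such vectors so that at least one is always at its atom. The usual way to verify negative association is to prove a stronger property which survives conditioning. That route is closed here, since for exchangeable measures such properties force log-concavity \cite[Theorem~2.7]{Pemantle}. We introduce a different strengthening, which we call \emph{anchoring}. It is linear in the distribution, and so it is preserved by mixtures.

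\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $X(A)=\sum_{i\in A}X_i$ and $|X|=X([n])$. We set $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. The indicator of an event $\mathcal E$ is $[[\mathcal E]]$, and $\E[Z;\mathcal E]$ means $\E[Z\cdot[[\mathcal E]]]$. A pair of functions is \emph{admissible} if both are non-decreasing and they depend on disjoint sets of coordinates.

We let $P_s$ be the uniform distribution on the vectors in $\{0,1\}^n$ with exactly $s$ ones, and we write $\E_s$ for its expectation. If $f$ is non-decreasing, then $\E_s[f]$ is non-decreasing in $s$. We use the following standard facts \cite{JP,DR}:
\begin{itemize}
\item[(N1)] Each $P_s$ is NA.
\item[(N2)] A concatenation of independent NA vectors is NA.
\item[(N3)] Hoeffding's tail bound holds for sums of NA variables in $[0,1]$.
\end{itemize}
We have not tried to optimize the constants.

\subsection{Organization}
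Section~\ref{sec:anchor} defines and constructs anchored distributions. Section~\ref{sec:multi} combines them to prove Theorem~\ref{thm:multi}. Section~\ref{sec:single} proves Theorem~\ref{thm:single} and Corollary~\ref{cor:all}. Section~\ref{sec:every} gives the lower bound for every NA rounding. Two technical lemmas are in the appendix.

\section{Anchored distributions}\label{sec:anchor}
A mixture of NA distributions need not be NA, because covariance is not linear in the distribution. We avoid this by centering functions at their means under a fixed reference distribution.

\begin{definition}
A distribution $P$ on $\{0,1\}^n$ is \emph{anchored at level $h$} if it satisfies the following:
\begin{itemize}
\item[(A1)] $P=(1-\rho)P_h+\rho P'$, where $0\le\rho\le1/2$ and $P'$ is a mixture of $P_0,\dots,P_{h-1}$.
\item[(A2)] Every admissible pair $f,g$ has $\E_P\bigl[(f-\E_h[f])(g-\E_h[g])\bigr]\le0$.
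\end{itemize}
\end{definition}

By (N1), $P_h$ is itself anchored at level $h$. Any mixture of distributions anchored at level $h$ is again anchored at level $h$. Moreover, for any constants $u,v$ we have
\begin{equation}\label{eq:center}
\Cov(f,g)=\E[(f-u)(g-v)]-(\E[f]-u)(\E[g]-v).
\end{equation}
Property (A1) gives $\E_P[f]\le\E_h[f]$ and $\E_P[g]\le\E_h[g]$. So Eq.~\eqref{eq:center} shows that \emph{anchored distributions are NA}.

The main result of this section is that the anchor can lie $\Omega(\sqrt n)$ above the mean.

\begin{theorem}\label{thm:anchor}
Let $n$ be sufficiently large, let $h\in[n/2,\,n/2+\sqrt n]$ be an integer, and let $0\le d\le\sqrt n/1000$. Then there is a distribution anchored at level $h$ with
\[
\E[|X|]=h-d\qquad\text{and}\qquad\Pr(|X|<h)\le20d/\sqrt n.
\]
\end{theorem}

The construction is a clipped binomial. For $p\in[0,1]$, let $Z_p\sim\Bin(n,p)$. Define
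\[
\kappa=h/n,\qquad p^*=\kappa+1/\sqrt n .
\]
Let $\pi$ be the law of $\min\{Z_{p^*},h\}$ conditioned on $Z_{p^*}\ge h-\sqrt n/4$, and let $P^*=\sum_s\pi(s)P_s$.

Let us first outline why $P^*$ satisfies (A2). Fix $f$ and $g$. For independent Bernoulli$(p)$ bits, the expression in (A2) is a product of two factors, and we can tune $p$ so that one of them vanishes. We then show that, for threshold functions, the expression stays non-positive when we clip the number of ones at $h$, and again when we reweight toward larger sizes. The tuned value of $p$ depends on $f$ and $g$. The key point is that it is at most $p^*$ in every case where it is needed.

\subsection{Comparing fixed-size and independent samples}
Let $A,B$ be a partition of $[n]$ into sets of sizes $a,b\ge1$. Fix integers $0\le i<a$ and $0\le j<b$, and set $z=i+j+1$. Define
\begin{align*}
F(s)&=P_s(X(A)>i), & F_p&=\Pr(\Bin(a,p)>i),\\
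G(s)&=P_s(X(B)>j), & G_p&=\Pr(\Bin(b,p)>j).
\end{align*}
These are non-decreasing in $s$ and in $p$.

We use two classical results. By Vatutin and Mikhailov \cite{VM}, the hypergeometric variable $X(A)$ under $P_h$ is distributed as a sum of $a$ independent Bernoulli variables, not necessarily with equal means. By Hoeffding \cite[Theorem~4]{Hoeffding}, any such sum $Y$ with mean $a\kappa$ has $\Pr(Y\le i)\ge\Pr(\Bin(a,\kappa)\le i)$ for all integers $i\ge a\kappa$. Hence
\begin{equation}\label{eq:hoeff}
F(h)\le F_\kappa\ \text{ if } i\ge a\kappa,\qquad\qquad G(h)\le G_\kappa\ \text{ if } j\ge b\kappa.
\end{equation}

\begin{lemma}\label{lem:compare}
Let $n,h$ be as in Theorem~\ref{thm:anchor}. If $z>h-\sqrt n/4$, then $F(h)\le F_{p^*}$ or $G(h)\le G_{p^*}$.
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:hoeff}, we may assume that $i<a\kappa$ and $j<b\kappa$. By symmetry, we may assume that $b\ge n/2$. Below, $o(1)$ terms tend to zero as $n\to\infty$, uniformly in all other parameters. Let $r=h-i\ge1$. Since $r=j+1+(h-z)<b\kappa+1+\sqrt n/4$, we have
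\begin{equation}\label{eq:r}
\frac rb\le\kappa+\frac{1/2+o(1)}{\sqrt n}=\frac12+o(1).
\end{equation}

Give every coordinate an independent exponential clock of rate one. Let $T$ be the time of the $(i+1)$st ring in $A$, and let $T'$ be the time of the $r$th ring in $B$. The first $h$ clocks to ring form a sample from $P_h$. This sample has more than $i$ elements of $A$ exactly when $T<T'$. Since $T$ and $T'$ are independent,
\[
F(h)=\E[\Psi(T')],\qquad\text{where }\Psi(y)=\Pr(T\le y)=F_{1-e^{-y}}.
\]
The density of $T$ is proportional to $(1-e^{-y})^ie^{-(a-i)y}$, whose logarithmic derivative is $i/(1-e^{-y})-a$. Let $y_0=-\ln(1-\kappa)$. As $i<a\kappa$, the function $\Psi$ is concave on $[y_0,\infty)$. By monotonicity and Jensen's inequality,
\[
F(h)\le\E\bigl[\Psi(\max\{T',y_0\})\bigr]\le\Psi(y_1),\qquad\text{where }y_1=\E[\max\{T',y_0\}].
\]

Now $T'$ is a sum of independent exponential variables with rates $b,b-1,\dots,b-r+1$. So Eq.~\eqref{eq:r} gives
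\[
\E[T']\le-\ln(1-r/b)\le y_0+\frac{1+o(1)}{\sqrt n},\qquad
\Var(T')\le\frac1{b-r}-\frac1b\le\frac{2+o(1)}n .
\]
Thus $y_1-y_0\le(\E[T']-y_0)_++\frac12\sqrt{\Var(T')}\le2/\sqrt n$ for large $n$. Since $\kappa\ge1/2$, we get
\[
1-e^{-y_1}\le\kappa+(1-\kappa)(y_1-y_0)\le p^*,
\]
and therefore $F(h)\le\Psi(y_1)\le F_{p^*}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:anchor}}
\textbf{Part I: the number of ones.} The variable $Z_{p^*}$ has mean $h+\sqrt n$ and standard deviation $(1/2+o(1))\sqrt n$. Let $\xi$ be a standard Gaussian. By the central limit theorem, under $P^*$ and uniformly in $h$,
\begin{align*}
\Pr(|X|<h)&\longrightarrow\Pr(\xi>2\mid\xi\le2.5)\approx0.0166,\\
(h-\E[|X|])/\sqrt n&\longrightarrow\tfrac12\,\E[(\xi-2)_+\mid\xi\le2.5]\approx0.0017 .
\end{align*}
So for large $n$ we have $\pi(h)\ge49/50$, which gives (A1). Also, the gap $d^*=h-\E[|X|]$ is at least $\sqrt n/1000$.

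Suppose that $P^*$ satisfies (A2), and let $\lambda=d/d^*\le1000d/\sqrt n\le1$. Then $\lambda P^*+(1-\lambda)P_h$ is anchored at level $h$ and has both of the required properties. It remains to prove (A2) for $P^*$.

\medskip\noindent
\textbf{Part II: reduction to thresholds.} Let $f,g$ be admissible. We may assume that they depend on the two sides $A,B$ of a partition of $[n]$. Both sides may be taken non-empty, since (A2) is trivial if $f$ or $g$ is constant.

Under any $P_s$, conditioned on $X(A)$ and $X(B)$, the restrictions of $X$ to $A$ and to $B$ are independent and uniform with the given numbers of ones. We may therefore replace $f$ and $g$ by their conditional expectations. These are non-decreasing functions of $X(A)$ and of $X(B)$ respectively, and they do not depend on $s$. Each is a constant plus a non-negative combination of threshold functions. The expression in (A2) is bilinear and is unchanged by adding constants. So it suffices to take $f=[[X(A)>i]]$ and $g=[[X(B)>j]]$, with $0\le i<a$ and $0\le j<b$.

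With the notation of the previous subsection, define
\[
\phi(s)=\E_s\bigl[(f-F(h))(g-G(h))\bigr].
\]
We need to show that
\begin{equation}\label{eq:goal}
\sum_s\pi(s)\phi(s)\le0.
\end{equation}
If $s\le z$, then $f$ and $g$ cannot both equal one. If $s\ge z$, they cannot both equal zero. Writing $\bar F=1-F$ and $\bar G=1-G$, this gives
\begin{equation}\label{eq:phi}
\phi(s)=
\begin{cases}
F(h)G(h)-F(s)G(h)-F(h)G(s)&\text{if }s\le z,\\
\bar F(h)\bar G(h)-\bar F(s)\bar G(h)-\bar F(h)\bar G(s)&\text{if }s\ge z.
\end{cases}
\end{equation}
In particular, $\phi$ is non-increasing on $[0,z]$ and non-decreasing on $[z,n]$.

\medskip\noindent
\textbf{Part III: proof of Eq.~\eqref{eq:goal}.} First suppose that $z\ge h$. Then $\phi(h)=-F(h)G(h)$, and $\phi(s)\le F(h)G(h)$ for $s<h$. Since $\pi(h)\ge1/2$, Eq.~\eqref{eq:goal} follows.

From now on let $z<h$. Then $\phi(h)=-\bar F(h)\bar G(h)\le0$, and the shape of $\phi$ has two consequences:
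\begin{itemize}
\item[(S1)] There is an integer $s_0\in[0,z]$ such that $\phi(s)>0$ for $s<s_0$, and $\phi(s)\le0$ for $s_0\le s\le h$.
\item[(S2)] $\phi(s)\ge\phi(h)$ for all $s\ge h$.
\end{itemize}
If $z\le h-\sqrt n/4$, then $\pi$ is supported on $[z,h]$, and Eq.~\eqref{eq:goal} follows from (S1).

In the remaining case, Lemma~\ref{lem:compare} applies. Since $h>z$, both $F(h)$ and $G(h)$ are positive, while $F_p=G_p=0$ at $p=0$. By continuity, there is some $p\in(0,p^*]$ with $F_p=F(h)$ or $G_p=G(h)$. A vector of independent Bernoulli$(p)$ bits has distribution $\sum_s\Pr(Z_p=s)P_s$, and under it $f$ and $g$ are independent. Together with (S2), this gives
\begin{equation}\label{eq:clip}
\E\bigl[\phi(\min\{Z_p,h\})\bigr]\le\E[\phi(Z_p)]=(F_p-F(h))(G_p-G(h))=0.
\end{equation}

Let $\nu$ be the law of $\min\{Z_p,h\}$. We claim that $w(s)=\pi(s)/\nu(s)$ is non-decreasing on $\{0,\dots,h\}$. Indeed, the ratio $\Lambda(s)=\Pr(Z_{p^*}=s)/\Pr(Z_p=s)$ is non-decreasing because $p\le p^*$. Up to a common positive factor, $w(s)$ equals $[[s\ge h-\sqrt n/4]]\,\Lambda(s)$ for $s<h$, and $w(h)$ equals a weighted average of $\Lambda(h),\dots,\Lambda(n)$. This proves the claim.

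We finish with the standard monotone-likelihood-ratio argument. By (S1), we have $w(s)\phi(s)\le w(s_0)\phi(s)$ for all $s\le h$. So by Eq.~\eqref{eq:clip},
\[
\sum_s\pi(s)\phi(s)=\sum_s\nu(s)w(s)\phi(s)\le w(s_0)\sum_s\nu(s)\phi(s)\le0 .
\]
This shows Eq.~\eqref{eq:goal} and completes the proof. \qed

\section{Lower bound for multiple knapsack constraints}\label{sec:multi}
An anchored vector is usually at its anchor, but it sometimes drops below. We now couple two such vectors so that they never drop together.

\begin{proposition}\label{prop:mix}
If $P$ is anchored at level $h$, then the distribution
\[
Q=\tfrac12(P\times P_h)+\tfrac12(P_h\times P)
\]
on $\{0,1\}^n\times\{0,1\}^n$ is NA.
\end{proposition}
\begin{proof}
Let $f(x,y),g(x,y)$ be an admissible pair. By adding constants, we may assume that both have mean zero under $P_h\times P_h$. Then (A1) gives $\E_Q[f]\le0$ and $\E_Q[g]\le0$, so $\Cov_Q(f,g)\le\E_Q[fg]$. By symmetry, it suffices to show that $\E_{P\times P_h}[fg]\le0$.

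Write $P=(1-\rho)P_h+\rho P'$ as in (A1). Define
\[
f_0(y)=\E_{x\sim P_h}[f(x,y)],\qquad f_1(y)=\E_{x\sim P'}[f(x,y)],
\]
and define $g_0,g_1$ in the same way. For fixed $y$, the pair $f(\cdot,y),g(\cdot,y)$ is admissible. Expanding (A2) for this pair gives
\begin{align*}
\E_{x\sim P}[f(x,y)g(x,y)]&\le f_0\bigl((1-\rho)g_0+\rho g_1\bigr)+g_0\bigl((1-\rho)f_0+\rho f_1\bigr)-f_0g_0\\
&=(1-2\rho)f_0g_0+\rho f_0g_1+\rho f_1g_0 .
\end{align*}
The three coefficients are non-negative, and each of the three products comes from an admissible pair of functions of $y$. Now take $y\sim P_h$. By (N1), the expectation of each product is at most the product of the expectations. The latter is zero, since $\E_h[f_0]=\E_h[g_0]=0$.
\end{proof}

This gives the example with two groups.

\begin{proposition}\label{prop:two}
Let $N$ be even and sufficiently large, and let $r=\lfloor\sqrt N/2000\rfloor$. There is an NA vector of $2N$ fair bits, divided into two halves of size $N$, such that in every outcome some half has exactly $N/2+r$ ones.
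\end{proposition}
\begin{proof}
Apply Theorem~\ref{thm:anchor} in dimension $N$, with $h=N/2+r$ and $d=2r$. Let $Q$ be the distribution of Proposition~\ref{prop:mix}. In every outcome, one half is drawn from $P_h$ and so has $h$ ones. Each half has distribution $\frac12(P+P_h)$, which is exchangeable and has $h-d/2=N/2$ ones in expectation. So all the bits are fair.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Fix an integer $N_0\ge2000^2$ such that Proposition~\ref{prop:two} holds for all even $N\ge N_0$, and let $n\ge4N_0$. Define
\[
\ell=\min\bigl\{\lfloor\log_2m\rfloor,\lfloor n/(4N_0)\rfloor\bigr\},\qquad N=2\lfloor n/(4\ell)\rfloor .
\]
Then $\ell\ge1$, $2N\ell\le n$, and $N\ge n/(4\ell)\ge N_0$. Let $X$ consist of $\ell$ independent copies of the vector in Proposition~\ref{prop:two}, padded with independent fair bits. By (N2), it is NA.

Form one set $A_k$ for each of the $2^\ell\le m$ ways of choosing one half from every copy, by taking the union of the chosen halves. Repeat sets if necessary to obtain $m$ of them. In every outcome, one of these sets consists entirely of halves with $N/2+r$ ones. That set has
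\[
X(A_k)-|A_k|/2=\ell r\ge\ell\sqrt N/4000\ge\sqrt{n\ell}/8000 .
\]
This is $\Omega(\min\{n,\sqrt{n\log m}\})$. When $m=2$ we have $\ell=1$, and the two sets are disjoint.
\end{proof}

\section{The single-knapsack trade-off}\label{sec:single}
\subsection{Proof of Theorem~\ref{thm:single}}
Part (b) follows from Theorem~\ref{thm:anchor} with $h=\lceil n/2\rceil$ and $d=q+1$. Whenever $|X|=h$, we have $T_q=h-q>\mu$. So $\Pr(T_q\le\mu)\le\Pr(|X|<h)\le20(q+1)/\sqrt n$.

For part (a), we follow \cite{HPST} in truncating the variables at a threshold which about $q/2$ of them exceed. A union bound over bad events is too lossy for the small probabilities we need, so we compare expectations instead. If discarding usually fails, then the truncated sum has upward deviations of expected size $\Omega(q)$. These must be balanced by downward deviations, and Lemma~\ref{lem:stein} prevents those from being concentrated on a very rare event.

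Let $\mathcal E$ be the event $T_q\le\mu$, and let $p=\Pr(\mathcal E)$. We may assume that $p\le1/4$. For $\beta\ge0$, let $N_\beta$ be the number of indices $i$ with $X_i>\beta$. Then
\[
T_q=\int_0^\infty(N_\beta-q)_+\,d\beta .
\]
Let $\alpha=\inf\{\beta\ge0:\E[N_\beta]\le q/2\}$. If $\alpha=0$, then $\E[N_0]\le q/2$ by monotone convergence. Markov's inequality would then give $\Pr(T_q=0)\ge1/2$, contradicting $p\le1/4$. So $\alpha>0$, and we rescale to have $\alpha=1$.

Define $R=\sum_i\min\{X_i,1\}=\int_0^1N_\beta\,d\beta$ and $Z=R-\E[R]$. Also define
\[
\Delta=\int_1^\infty\E[N_\beta]\,d\beta,\qquad B=\int_0^1\min\{N_\beta,q\}\,d\beta,\qquad D=\int_1^\infty(N_\beta-q)_+\,d\beta .
\]
We have $\mu=\E[R]+\Delta$ and $T_q=R-B+D$. Therefore
\begin{equation}\label{eq:fail}
Z>\Delta+B-D\qquad\text{whenever $\mathcal E$ fails.}
\end{equation}
Each $N_\beta$ is a sum of pairwise non-positively correlated indicators. Its mean is at most $q/2$ for $\beta>1$, and at least $q/2$ for $\beta<1$. So Lemma~\ref{lem:count} gives
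\[
\E[D]\le\Delta/4,\qquad\E[B]\ge3q/8 .
\]

Let $\gamma=\E[Z_+]=\E[Z_-]$. Using Eq.~\eqref{eq:fail} and the bound $B\le q$, we get
\begin{equation}\label{eq:gamma}
\gamma\ge\E[Z;\neg\mathcal E]\ge(1-p)\Delta+(\E[B]-pq)-\E[D]\ge\Delta/2+q/8 .
\end{equation}
Eq.~\eqref{eq:fail} also shows that $Z_-\le D$ whenever $\mathcal E$ fails. Hence
\[
\E[Z_-;\mathcal E]\ge\gamma-\E[D]\ge\gamma-\Delta/4\ge\gamma/2 .
\]
The variables $\min\{X_i,1\}$ are NA. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:stein},
\[
\gamma^2/4\le p\,\E[(Z_-)^2]\le3p\sqrt n\,\gamma .
\]
With Eq.~\eqref{eq:gamma}, this gives $p\ge\gamma/(12\sqrt n)\ge q/(96\sqrt n)$. \qed

\subsection{Proof of Corollary~\ref{cor:all}}
We begin with the upper bounds. In the second case of the corollary we have $m/\delta\ge2$, so Eq.~\eqref{eq:hpst} applies; also $q^*\le n$ always. Now let $m=1$. For $\delta\ge3/4$, apply Theorem~\ref{thm:single}(a) to the NA variables $M_1(i)X_i$, with $q=\lceil96(1-\delta)\sqrt n\rceil$. For $1/2\le\delta<3/4$, use $q^*(n,1,\delta)\le q^*(n,1,1/2)=O(\sqrt n)$.

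For the lower bounds, note that $q^*\ge1$ always: take one Bernoulli variable with mean in $(\delta,1)$, and let the other variables be zero. So we may assume that $n$ is large. Theorem~\ref{thm:single}(b) then gives $q^*(n,1,\delta)=\Omega(1+(1-\delta)\sqrt n)$ for all $\delta$. This settles the first case.

For $\delta\le1/2$, we also use the example from \cite{HPST}. Independent fair bits satisfy $\Pr(|X|>n/2+y)\ge e^{-O(1+y^2/n)}$ for $0\le y\le n/8$. Together with the bound $\Omega(\sqrt n)$ just obtained, this shows that
\[
q^*(n,m,\delta)\ge q^*(n,1,\delta)=\Omega\bigl(\min\{n,\sqrt{n\log(1/\delta)}\}\bigr)\qquad\text{for }\delta\le1/2 .
\]
For $m\ge2$ and every $\delta\in(0,1)$, Theorem~\ref{thm:multi} gives $q^*(n,m,\delta)=\Omega(\min\{n,\sqrt{n\log m}\})$. These two bounds settle the second case. \qed

\section{A lower bound for every negatively associated rounding}\label{sec:every}
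An algorithm may choose its distribution after seeing the constraints. The following short variance calculation shows that, among unbiased NA roundings, this freedom does not remove the $\sqrt n$ once there are logarithmically many constraints.

\begin{proposition}
There is a constant $c>0$ with the following property. For every $n\ge2$ there are $O(\log n)$ sets $A_k\subseteq[n]$ such that every NA vector $X$ of $n$ fair bits has $\Pr\bigl(X(A_k)\ge|A_k|/2+c\sqrt n\bigr)\ge c$ for some $k$.
\end{proposition}
\begin{proof}
Choose $\ell=\lceil36\ln n\rceil$ independent uniformly random bipartitions of $[n]$. By Hoeffding's bound and a union bound, with positive probability every pair of elements is on the same side in at most $2\ell/3$ of them. Fix such a choice, and let $A_1,\dots,A_{2\ell}$ be the sides.

Each $\Cov(X_i,X_j)$ with $i\ne j$ is non-positive. The sum of these covariances is at least $-n/4$, since $\Var(|X|)\ge0$. Therefore
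\[
\sum_k\Var(X(A_k))\ge\frac{\ell n}4+\frac{2\ell}3\sum_{i\ne j}\Cov(X_i,X_j)\ge\frac{\ell n}{12}.
\]
So for some $k$, the variable $Z=X(A_k)-|A_k|/2$ has $n/24\le\E[Z^2]\le n/4$. By (N3), we have $\E[Z^4]=O(n^2)$. H\"older's inequality now gives $2\E[Z_+]=\E[|Z|]\ge\E[Z^2]^{3/2}/\E[Z^4]^{1/2}=\Omega(\sqrt n)$. The result follows from the Paley--Zygmund inequality applied to $Z_+$.
\end{proof}

Without negative association, an unbiased walk to a vertex of the constraint polytope leaves only $O(\log n)$ fractional entries on this instance. Rounding them gives an $O(\log n)$-additive pseudo-solution with probability one. So any unbiased rounding which is comparably accurate with high probability must relax negative association, even when there is no partition constraint.

\appendix
\section{Two technical lemmas}

\begin{lemma}\label{lem:count}
Let $N$ be a sum of pairwise non-positively correlated indicators, and let $q\ge1$ be an integer. If $\E[N]\le q/2$, then $\E[(N-q)_+]\le\E[N]/4$. If $\E[N]\ge q/2$, then $\E[\min\{N,q\}]\ge3q/8$.
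\end{lemma}
\begin{proof}
Every integer $x$ satisfies $x(x-1)\ge2q(x-q)$. For $q=1$, the difference of the two sides is $(x-1)(x-2)$. For $q\ge2$, it is a monic quadratic with discriminant $1+4q-4q^2<0$. Hence
\[
\E[(N-q)_+]\le\frac{\E[N(N-1)]}{2q}\le\frac{\E[N]^2}{2q},
\]
which gives the first claim.

For the second, keep each indicator independently with probability $q/(2\E[N])$. The resulting indicators are still pairwise non-positively correlated, and their sum $N'\le N$ has mean $q/2$. By the first claim, $\E[\min\{N',q\}]=q/2-\E[(N'-q)_+]\ge3q/8$.
\end{proof}

The next proof uses the leave-one-out argument of Stein's method. For negatively dependent indicators, this argument underlies the size-bias ordering in \cite{PP,Daly}.

\begin{lemma}\label{lem:stein}
Let $Y_1,\dots,Y_n\in[0,1]$ be NA, and let $Z=\sum_i(Y_i-\E[Y_i])$. Then $\E[(Z_-)^2]\le3\sqrt n\,\E[Z_-]$.
\end{lemma}
\begin{proof}
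Let $\eta_i=\E[Y_i]-Y_i$ and $W=\sum_i\eta_i=-Z$. Define $\psi(w)=(w-\sqrt n-1)_+$. Negative association gives $\E[\eta_i\psi(W-\eta_i)]\le0$. Since $|\eta_i|\le1$ and $\psi$ is $1$-Lipschitz, we also have
\[
\eta_i\bigl(\psi(W)-\psi(W-\eta_i)\bigr)\le[[W>\sqrt n]] ;
\]
note that both values of $\psi$ vanish when $W\le\sqrt n$. Summing over $i$ and using Markov's inequality, we get
\[
\E[W\psi(W)]\le n\Pr(W>\sqrt n)\le\sqrt n\,\E[W_+].
\]
Finally, $(W_+)^2\le(\sqrt n+1)W_++W\psi(W)$. So $\E[(W_+)^2]\le(2\sqrt n+1)\E[W_+]\le3\sqrt n\,\E[W_+]$.
\end{proof}

\end{document}
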